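\documentclass[reqno,12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Entropy Law for Neural Network Quantization and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compressed layer spends its bits on the values of its weights and on the positions of its zeros. We prove that, once each input channel has its own scale, the two kinds of bits reduce the error at exactly the same exponential rate. Fix a format with $b$ bits of entropy per weight, such as binary, sparse ternary or 2:4 sparse weights. For a layer of width $N$ and $m=o(N/\log N)$ data points satisfying a mild deterministic condition, the best worst-case error is $2^{-(b+o(1))N/m}$. Every normalized data matrix satisfies the condition after a polynomially small random perturbation. For general spectra we attain the volumetric lower bound, up to an arbitrarily small loss in rate and a polynomial factor in the error. This holds for every data matrix after a random rotation. The scales do not depend on the weights and take $O(\log N)$ bits each. The encoder attaining the sharp rate is exponential in the numerical rank of the data. For binary weights, a constant fraction of that rate is attained in polynomial time.
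\end{abstract}

\maketitle

\section{Introduction}

Post-training compression replaces the weight matrix $W$ of a trained layer by a cheaper matrix that acts in nearly the same way on calibration data $X\in\R^{m\times N}$. Quantization limits the values that a weight may take, and pruning limits the number of nonzero weights. Formats used in practice often do both. To choose among them one would like to know the smallest error that each can guarantee, and in particular how many bits of precision a given amount of sparsity is worth.

Error bounds are known for greedy and stochastic path following \cite{LS,ZZS,SPFQ}, for rounding after a preprocessing step \cite{MS}, and for OPTQ \cite{ZZCS}. Our starting point is the work of Zhang and Saab \cite{ZhS}, who treat one-bit quantization, pruning and their combination with one algorithm driven by an unbiased stochastic operator. For weights bounded by $K$, their entrywise error is $K\max_i\|X_i\|$ up to logarithms, where $X_i$ is the $i$-th column of $X$. This is roughly the contribution of a single weight. The bound depends on the operator only through its largest displacement. It therefore does not compare formats, and for pruning it does not say how many weights are removed.

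The known lower bounds are far smaller. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$. If a format offers $e^{hN}$ choices for a neuron, then a volume comparison shows that its worst-case error is at least
\begin{equation}\label{eq:delta}
\delta_X(h):=\max_{1\le j\le\rank X}(\sigma_1\cdots\sigma_j)^{1/j}\,e^{-hN/j}.
\end{equation}
For well-conditioned data this is exponentially small in $N/m$. Saab, Zhang and Zhang \cite{SZZ} recently proved bounds of this type for representations with adjustable scales, and asked whether upper bounds can match them.

We show that \eqref{eq:delta} gives the correct error exponent for every format. We represent the layer as $DQ$, where the columns of $Q$ obey the format and $D$ is a diagonal matrix depending only on the data. Scales of this kind are already used in one-bit models \cite{OneBit}. Under a mild condition on the leading singular vectors of $X$, the optimal worst-case error $\Err(X)$ of a format with entropy $h$ satisfies
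\begin{equation}\label{eq:intro}
\delta_X(h)\le\Err(X)\le N^{C}\,\delta_X\big((1-2\eps)h\big),
\end{equation}
where $\eps>0$ is arbitrary and $C$ does not depend on $m$, $N$ or $X$ (Theorem \ref{thm:law}). The condition holds for every $X$ after a random rotation. If $m\log N=o(N)$, it also holds for every normalized $X$ after a polynomially small perturbation, and then
\[
\Err(X)=\exp\big(-(h+o(1))N/m\big).
\]
Thus one-bit weights achieve error $2^{-(1+o(1))N/m}$. Ternary weights with about $77\%$ zeros achieve the same exponent, and so do 1:4 sparse weights with two-bit values. Any two formats with the same entropy have the same exponent, however different their alphabets and sparsity patterns. The underlying result, Theorem \ref{thm:main}, applies to arbitrary $X$ and is stated in terms of leverage scores.

The sharp exponents that we know of in related problems require random vectors. For independent Gaussian vectors the smallest signed sum is about $2^{-N/m}$ \cite{Cos,TMR}, and random subset sums approximate all nearby targets exponentially well \cite{Lue,BdC}. With a Gaussian $X$ and one nonzero weight in each long block, our codebook is a sparse regression code, and these attain the Gaussian rate--distortion function \cite{VST,VT}. Chou and G\"unt\"urk \cite{CG} obtain the optimal exponent for quantized Gaussian frame expansions, where the decoder may choose a dual frame. For arbitrary data, WaterSIC \cite{LSOP} uses channel scales to come within $0.255$ bit per weight of the rate--distortion limit. It assumes Gaussian weights and high rate, and it uses entropy coding. The universal quantizer of \cite{HOP} uses an unstructured codebook. In our setting the format is prescribed and may carry far less than one bit per weight, the weights are worst-case, and only the lengths and signs of the vectors $X_i$ may be changed.

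The main difficulty is the last of these restrictions. Random scales supply $N$ random numbers, whereas a random matrix supplies $mN$. The usual second moment ratio can then be as large as $\exp(\Omega(m^2/N))$, because of coarse fluctuations that are irrelevant to covering. We absorb these fluctuations into a change of measure, and control what remains by a determinantal form of the matrix Chernoff bound. This shows that the codewords cover most of a small ball somewhere in space. A few reserved channels then move the ball to the origin and fill its holes.

The result has two limitations. The constant $C$ is large, so \eqref{eq:intro} is informative when the numerical rank of $X$ is at most a small multiple of $N/\log N$. Also, the sharp rate is an existence statement: the scales come from a probabilistic argument, and encoding takes time exponential in the numerical rank. In polynomial time we obtain only a constant fraction of the rate.

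Section \ref{notation} fixes notation and Section \ref{algorithm} describes formats and the algorithm. Section \ref{theory} states and proves the main results. Sections \ref{onebit}, \ref{sparse} and \ref{quant_prune} apply them to quantization, to pruning, and to the two together.

\section{Notation}\label{notation}

A layer acts by $X\mapsto\rho(XW)$. The rows of the nonzero matrix $X\in\R^{m\times N}$ are data points or activations, the columns $w$ of $W\in\R^{N\times N_1}$ are neurons, and $\rho$ is an entrywise $1$-Lipschitz function. We bound errors before $\rho$ is applied. We call the indices $1,\dots,N$ \emph{channels}, and assume $N\ge2$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|q\|_0$ for the number of nonzero entries of $q$, and $\preceq$ for the semidefinite order. Logarithms and Shannon entropies $H$ are natural unless we speak of bits. The Gaussian measure $\mathcal N(0,tI)$ is denoted by $\gamma_t$ and its density by $\varphi_t$.

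Fix a singular value decomposition of $X$. Let $V_j\in\R^{N\times j}$ contain the first $j$ right singular vectors, and let $r(t)=\#\{j:\sigma_j>t\}$. Since
\begin{equation}\label{eq:water}
\int_\delta^\infty r(t)\,\frac{dt}{t}=\sum_{j:\,\sigma_j>\delta}\log\frac{\sigma_j}{\delta}=\max_{j\ge0}\ \sum_{i\le j}\log\frac{\sigma_i}{\delta},
\end{equation}
the number $\delta_X(h)$ is the value of $\delta$ at which \eqref{eq:water} equals $hN$. This is the reverse waterfilling level of rate--distortion theory.

The \emph{leverage scores} of a matrix with $N$ rows are the diagonal entries of the orthogonal projection onto its column space. They sum to its rank. A \emph{$\mu$-frame} is a family of vectors $x_1,\dots,x_n$ with $\sum_ix_ix_i^\top=I$ and $\|x_i\|^2\le\mu$ for all $i$.

\section{Multiscale Path Following Compression}\label{algorithm}

\begin{definition}
A \emph{format} consists of a block length $k$, a finite set of patterns $\A\subset\R^k$ and a density $p\in(0,1]$. We require that $|\A|\ge2$, that $\A$ is closed under cyclic shifts, and that $0\in\A$ if $p<1$. For $N$ divisible by $k$, the admissible neurons are
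\[
\F_N=\{q\in\A^{N/k}:\|q\|_0\le pN\}.
\]
For a probability law $P$ on $\A$, put $h_P=H(P)/k$ and $p_P=\E_{a\sim P}\|a\|_0/k$. The \emph{entropy} of the format is $h=\max\{h_P:p_P\le p\}>0$.
\end{definition}

We have $|\F_N|\le e^{hN}$. Indeed, let $q$ be uniform on $\F_N$, and let $P$ be the average of the laws of its blocks. Then $p_P\le p$, and $\log|\F_N|\le Nh_P$ by subadditivity and concavity of entropy. We always assume that $k$ divides $N$. The quantity we study is
\[
\Err(X)=\inf_{D\text{ diagonal}}\ \sup_{\|w\|_\infty\le1}\ \min_{q\in\F_N}\|Xw-XDq\|.
\]
Weights bounded by $K$ are handled by multiplying $D$ by $K$. The matrix $D$ is chosen before $w$, so it serves all neurons and stores no information about them.

Algorithm \ref{algo} tracks an accumulated error, as path following algorithms do, but it chooses many weights at each step. The blocks are divided into stages, and the scales shrink by a large factor from one stage to the next. Each stage cancels the error left by its predecessors in the leading singular directions of $X$. A direction is abandoned once its singular value makes the remaining error harmless, so later stages work in fewer dimensions and need fewer channels. Geometrically decreasing scales are familiar from beta expansions \cite{CG} and successive refinement \cite{VST}. Our task is to find scales within a stage for which almost none of the entropy of that stage is wasted.

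\begin{algorithm}[h]
\caption{\textsc{Multiscale Path Following Compression}}\label{algo}
\begin{algorithmic}
\State\textbf{Parameters:} Disjoint unions of blocks $I_1,\dots,I_T$, dimensions $j_1\ge\dots\ge j_T$, and a diagonal matrix $D$ vanishing outside $I_1\cup\dots\cup I_T$.
\State\textbf{Input:} Neuron $w\in\R^N$.
\State\textbf{Output:} Compressed neuron $q\in\F_N$.
\end{algorithmic}
\medskip
\begin{algorithmic}[1]
\State Set $u_0=w$.
\For{$\ell=1$ to $T$}
\State Choose $q^{(\ell)}\in\F_{|I_\ell|}$, placed on $I_\ell$, minimizing $\|V_{j_\ell}^\top(u_{\ell-1}-Dq^{(\ell)})\|$.
\State Set $u_\ell=u_{\ell-1}-Dq^{(\ell)}$.
\EndFor
\State Set $q=q^{(\ell)}$ on each $I_\ell$, and give every other block a sparsest pattern of $\A$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{theory}

\subsection{Main Theorems}

Some condition on $X$ is necessary. If a direction in the data is seen by only one channel, then a one-bit weight cannot approximate it well, whatever the other channels do. The following notion measures how evenly the channels share the work.

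\begin{definition}
A matrix $V\in\R^{N\times j}$ with orthonormal columns is \emph{$(\mu,\alpha)$-spread} if there is a diagonal matrix $E$, with $N^{-\alpha}\le E_{ii}\le1$, such that all leverage scores of $EV$ are at most $\mu$.
\end{definition}

Necessarily $\mu\ge j/N$. Taking $E=I$ shows that the largest leverage score of $V$ is always an admissible value of $\mu$.

\begin{theorem}\label{thm:main}
Fix a format of entropy $h$, and fix $\eps\in(0,h)$ and $\alpha\ge0$. There is a constant $C$ with the following property. Let $X\in\R^{m\times N}$ and $\delta>0$. Suppose that $V_j$ is $(\mu_j,\alpha)$-spread for $1\le j\le r(\delta)$, where $0=\mu_0\le\mu_1\le\mu_2\le\cdots$, and that
\begin{equation}\label{eq:rate}
\int_\delta^\infty\mu_{r(t)}\,\frac{dt}{t}\le h-\eps .
\end{equation}
Then the parameters of Algorithm \ref{algo} can be chosen so that, for every $w$ with $\|w\|\le\sqrt N$, its output $q\in\F_N$ satisfies
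\[
\|Xw-XDq\|\le N^C\delta\qquad\text{and}\qquad\|Dq\|\le N^C.
\]
In particular $\Err(X)\le N^C\delta$. Each entry of $D$ is a floating-point number with $O(\log N)$ bits.
\end{theorem}

For the ideal values $\mu_j=j/N$, condition \eqref{eq:rate} says exactly that $\delta\ge\delta_X(h-\eps)$. These values are nearly attained under a weak form of general position. Borrowing a term from \cite{RV}, we say that a subspace of $\R^N$ has \emph{no $(\eps,\alpha)$-gaps} if each of its unit vectors has norm at least $N^{-\alpha}$ on every set of at least $\eps N$ coordinates.

\begin{theorem}[Entropy law]\label{thm:law}
Fix a format of entropy $h$, and fix $\eps\in(0,\frac12)$ and $\alpha\ge0$. Every $X$ satisfies $\Err(X)\ge\delta_X(h)$. Let $J=\min\{\rank X,\lfloor hN/\log N\rfloor\}$. If the column space of $V_J$ has no $(\eps,\alpha)$-gaps, then
\[
\Err(X)\le N^C\delta_X\big((1-2\eps)h\big),
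\]
where $C$ depends only on the format, $\eps$ and $\alpha$. In particular, the following hold.
\begin{enumerate}[a.]
\item Let $X$ be arbitrary and let $O$ be a uniformly random $N\times N$ orthogonal matrix. For large $N$, with probability at least $1-2e^{-N}$,
\[
\delta_X(h)\le\Err(XO)\le N^C\delta_X\big((1-2\eps)h\big).
\]
\item Let $X=X_0+N^{-\beta}Z$, where $X_0$ is arbitrary with $\|X_0\|\le1$, the number $\beta\ge0$ is fixed, and $Z$ has independent standard Gaussian entries. If $m\log N=o(N)$, then
\[
\frac mN\log\frac1{\Err(X)}\longrightarrow h\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

We prove the theorems first. The lemmas they use are stated and proved in the next subsection.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\eta\in(0,\min\{h,\frac12\})$ with $(1-\eta)(h-\eta)\ge h-\eps/2$. Let $\kappa=C_1\log N$, where $C_1$ is a sufficiently large constant, and put $\Lambda=e^{(h-\eps)\kappa}\ge2$.

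\emph{The stages.} Let $j_\ell=r(\delta\Lambda^\ell)$ for $\ell\ge1$, and let $T$ be the number of $\ell$ with $j_\ell\ge1$. Put $f_\ell=\kappa\mu_{j_\ell}$. We have $r(t)\ge j_\ell$ on $[\delta\Lambda^{\ell-1},\delta\Lambda^\ell]$, so \eqref{eq:rate} gives $\sum_\ell\mu_{j_\ell}\log\Lambda\le h-\eps$. That is, $\sum_\ell f_\ell\le1$. Also $f_\ell\ge\kappa/N$ for $\ell\le T$, so $T\le N$. Assign the blocks independently, sending a block to $I_\ell$ with probability $f_\ell$ and leaving it unassigned with the remaining probability.

Fix $\ell\le T$. Let $v_i^\top$ be the rows of $V_{j_\ell}$, let $E$ witness that this matrix is spread, and put $B=V_{j_\ell}^\top E^2V_{j_\ell}$. Then $N^{-2\alpha}I\preceq B\preceq I$, and the vectors $\tilde v_i=E_{ii}B^{-1/2}v_i$ form a $\mu_{j_\ell}$-frame. By Lemma \ref{lem:tools}b and the scalar Chernoff bound,
\[
S:=\sum_{i\in I_\ell}\tilde v_i\tilde v_i^\top\succeq(1-\eta)f_\ell I\qquad\text{and}\qquad|I_\ell|\le2f_\ell N,
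\]
except with probability $Ne^{-\eta^2\kappa/2k}+e^{-\kappa/3k}$. For large $C_1$ we may fix an assignment for which these bounds hold for all $\ell$.

\emph{The scales.} Put $M=S^{-1/2}B^{-1/2}$, so that $\|M\|\le N^{\alpha+1/2}$ and $\|M^{-1}\|\le1$. The vectors $x_i=E_{ii}Mv_i$, $i\in I_\ell$, form a $\mu$-frame with $\mu=1/((1-\eta)\kappa)$. Since $\mu\log|I_\ell|\le2/C_1$, Lemma \ref{lem:stage} applies with $\eta$ in place of $\eps$, and supplies scales $d_i$. Put $\tilde d_i=N^{\alpha+1/2}E_{ii}d_i$, so that $\|\tilde d\|\le N^{\alpha+9}$. Given $y\in\R^{j_\ell}$ with $\|y\|\le1$, apply the lemma to $N^{-\alpha-1/2}My$. We obtain $q\in\F_{|I_\ell|}$ with
\[
\Big\|y-\sum_{i\in I_\ell}\tilde d_iq_iv_i\Big\|\le N^{\alpha+1/2}e^{-(h-\eps/2)\kappa}\le\frac1{2\Lambda}.
\]

Let $\varrho_\ell=\sqrt N\Lambda^{-\ell}$, and let $a_{\max}$ be the largest absolute value of an entry of a pattern. For $i\in I_\ell$, define $D_{ii}$ by rounding $\varrho_{\ell-1}\tilde d_i$ to a multiple of the largest power of two not exceeding $\varrho_\ell/(2a_{\max}\sqrt N)$. Rounding changes $Dq^{(\ell)}$ by at most $\varrho_\ell/2$. The resulting integer multiples and binary exponents have size $N^{O(1)}$, so $O(\log N)$ bits suffice.

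\emph{The error.} By construction, $\|V_{j_\ell}^\top u_{\ell-1}\|\le\varrho_{\ell-1}$ implies $\|V_{j_\ell}^\top u_\ell\|\le\varrho_\ell$. Since $\|u_0\|\le\varrho_0$ and $j_{\ell+1}\le j_\ell$, induction gives this conclusion for every $\ell$. Moreover $\|Dq^{(\ell)}\|\le\Gamma\varrho_{\ell-1}$, where $\Gamma=a_{\max}N^{\alpha+9}+1$. Hence $\|Dq\|\le2\Gamma\sqrt N$.

Now fix $j\le\rank X$, and let $\ell$ be the last stage with $j\le j_\ell$, or $\ell=0$ if there is none. Then $\sigma_j\le\delta\Lambda^{\ell+1}$. The component of $u_\ell$ along the $j$-th right singular vector is at most $\varrho_\ell$, and later stages change it by at most $2\Gamma\varrho_\ell$. The corresponding component of $Xu_T$ is therefore at most $(1+2\Gamma)\sqrt N\Lambda\delta$. As $u_T=w-Dq$, we conclude that $\|Xw-XDq\|\le(1+2\Gamma)N\Lambda\delta\le N^C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
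The cube contains the unit ball. The projection of $\{Xw:\|w\|\le1\}$ onto the first $j$ left singular vectors is an ellipsoid with semiaxes $\sigma_1,\dots,\sigma_j$. If at most $e^{hN}$ balls of radius $\delta$ cover it, then $e^{hN}\delta^j\ge\sigma_1\cdots\sigma_j$. This is the lower bound.

For the upper bound, let $\delta=N\delta_X((1-2\eps)h)$. By \eqref{eq:water} we have $r(\delta)\log N\le hN$, so $r(\delta)\le J$. The no-gaps property passes to subspaces. By Lemma \ref{lem:spread}, for $j\le J$ the matrix $V_j$ is $(\mu_j,\alpha+1)$-spread with $\mu_j=j/((1-\eps)N)$. By \eqref{eq:water} again, the integral in \eqref{eq:rate} is at most $(1-2\eps)h/(1-\eps)\le h-\eps h$. Theorem \ref{thm:main} now applies.

In part a, the span of the first $J$ right singular vectors of $XO$ is distributed as the row space of a $J\times N$ Gaussian matrix. Apply Lemma \ref{lem:smooth} with $Y_0=0$ and $\beta=0$.

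In part b, apply Lemma \ref{lem:smooth} to $X$ itself. With probability tending to one, $J=m$, the row space has no $(\eps,\beta+3)$-gaps, and all $m$ singular values lie in $[N^{-\beta-2},N]$. Hence
\[
N^{-\beta-2}e^{-hN/m}\le\Err(X)\le N^{C+1}e^{-(1-2\eps)hN/m}.
\]
Since $\log N=o(N/m)$ and $\eps$ is arbitrary, the claim follows.
\end{proof}

\begin{remark}
The scales occupy $O(N\log N)$ bits for the whole layer. This is negligible next to the $\Theta(NN_1)$ bits of $Q$ when $N_1\gg\log N$. In the setting of Theorem \ref{thm:law}, stage $\ell$ has $O(j_\ell\log N)$ channels. Exhaustive search therefore runs Algorithm \ref{algo} in time $N^{O(1+r(\delta))}$.
\end{remark}

\subsection{Technical Lemmas}

Through the proof of Lemma \ref{lem:stage}, $x_1,\dots,x_n$ denotes a $\mu$-frame in $\R^m$ with $n\ge2$, and $m$ is just its dimension. Whenever blocks are mentioned, the indices are divided into $n/k$ blocks of length $k$. Taking traces gives $m\le\mu n$. Asymptotic notation refers to the limit $\mu\log n\to0$, in which $\mu\to0$ and $n\to\infty$. It is uniform over frames, with the format and the parameters $\eps,\eta,P$ held fixed. The central statement is the following.

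\begin{lemma}[One stage]\label{lem:stage}
Fix a format of entropy $h$ and $\eps\in(0,h)$. If $\mu\log n$ is small enough, then there is $d\in\R^n$ with $\|d\|\le n^8$ such that
\[
\sup_{\|y\|\le1}\ \min_{q\in\F_n}\Big\|y-\sum_{i=1}^nd_iq_ix_i\Big\|\le e^{-(h-\eps)/\mu}.
\]
\end{lemma}

We first collect the known results that its proof uses.

\begin{lemma}\label{lem:tools}\leavevmode
\begin{enumerate}[a.]
\item Let $\xi_1,\dots,\xi_n$ be random variables with $|\xi_i|\le L$ that are revealed block by block, each having mean zero given the earlier blocks. Then
\[
\P\Big(\Big\|\sum_i\xi_ix_ix_i^\top\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{8kL^2\mu}\Big).
\]
\item Let $S$ be a sum of independent positive semidefinite $j\times j$ matrices of norm at most $L$, with $\E S=fI$. For $\eta\in(0,1)$ we have $\P(S\not\succeq(1-\eta)fI)\le je^{-\eta^2f/2L}$.
\item If $y,z,z'$ are independent with law $\gamma_{t/2}$, then $\P(y+z\in U,\ y+z'\in U)\le\gamma_t(U)^{4/3}$ for every Borel set $U$.
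\item A $\mu$-frame can be split into two parts, each satisfying $\sum x_ix_i^\top\succeq\frac12(1-13\sqrt\mu)I$.
\item If $M$ is a power of two and $M\mu\le10^{-4}$, then a $\mu$-frame can be split into $M$ parts, each satisfying $\sum x_ix_i^\top\succeq I/(2M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a is the matrix Azuma inequality \cite[Theorem 7.1]{Tr}, since the square of the sum over one block is at most $kL^2\mu\sum x_ix_i^\top$, the last sum also being over that block. Part b is the matrix Chernoff inequality \cite[Theorem 1.1]{Tr}. Part c is Gaussian hypercontractivity \cite{Ne} at correlation $1/2$. Part d follows from the theorem of Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS}. We use the constant of its algorithmic version \cite[Theorem 1.1]{EJ}.

For part e, apply part d repeatedly, each time after normalizing the current part so that its outer products sum to $I$. A part at depth $l$ whose sum is at least $2^{-l-1}I$ becomes a $2^{l+1}\mu$-frame. This lower bound persists by induction, because
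\[
\prod_{0\le l<\log_2M}\big(1-13\sqrt{2^{l+1}\mu}\big)\ge1-\frac{13\sqrt{M\mu}}{1-2^{-1/2}}\ge\frac12.\qedhere
\]
\end{proof}

The next lemma shows that having $j$ large eigenvalues costs $j$ times as much, in the exponent, as having one. Its proof runs the argument of Ahlswede and Winter \cite{AW} in every exterior power. Exterior powers have been used for eigenvalue tail bounds before, for instance in \cite{Hu}.

\begin{lemma}\label{lem:det}
Let $\xi_1,\dots,\xi_n$ be bounded random variables, adapted to a filtration, with $\E[e^{\xi_i}\mid\text{past}]\le1$. Then for every $z\ge0$,
\[
\E\det\Big(I+z\exp\Big(\frac1\mu\sum_i\xi_ix_ix_i^\top\Big)\Big)\le(1+z)^m.
\]
\end{lemma}

\begin{proof}
For a symmetric matrix $Y$, let $Y^{[j]}$ be the symmetric operator on $\bigwedge^j\R^m$ that sends $e_1\wedge\dots\wedge e_j$ to $\sum_le_1\wedge\dots\wedge Ye_l\wedge\dots\wedge e_j$, for any vectors $e_1,\dots,e_j$. It depends linearly on $Y$, and its eigenvalues are the sums of $j$ eigenvalues of $Y$ with distinct indices. Hence
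\[
\det(I+ze^Y)=\sum_{j=0}^mz^j\tr\exp(Y^{[j]}).
\]
Fix $j$. The eigenvalues of $Y_i=(x_ix_i^\top/\mu)^{[j]}$ lie in $[0,1]$. Jensen's inequality gives $\E[e^{t\xi_i}\mid\text{past}]\le1$ for $t\in[0,1]$, so $\E[e^{\xi_iY_i}\mid\text{past}]\preceq I$. By the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, the sequence $\tr\exp(\sum_{i\le t}\xi_iY_i)$ is a supermartingale. Its initial value is $\binom mj$. Multiply by $z^j$ and sum over $j$.
\end{proof}

We can now show that suitable scales cover most points near some center. For $d\in\R^n$, write $c_q=\sum_id_iq_ix_i$.

\begin{lemma}\label{lem:local}
Let $P$ be a law on $\A$ that is invariant under cyclic shifts. Let $0<\eta<h_P/5$, and put $\lambda=e^{-2(h_P-5\eta)/\mu}$. If $\mu\log n$ is small enough, then there are $d\in\R^n$, $y_0\in\R^m$ and $G\subset\A^{n/k}$ such that $\|d\|\le n$, $\|y_0\|\le n^2$, every $q\in G$ has $\|q\|_0\le(p_P+\eta)n$, and the set
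\[
U=\big\{y:\|y_0+y-c_q\|>n\sqrt\lambda\ \text{ for all }q\in G\big\}
\]
satisfies $\gamma_{n^{-2}}(U)\le2^{-12}$.
\end{lemma}

\begin{proof}
We use only patterns in the support of $P$, and we write $P(q)$ for the product law. Let $\Delta_-$ and $\Delta_+$ be the least and greatest nonzero values of $|a_i-a_i'|$ over such patterns $a,a'$. Fix $\theta>0$ with $|\A|e^{-\theta}\le\eta/2$, and put $\tau=\min\{\frac12,\eta\Delta_-^2/\theta\}$.

\emph{Step 1: typical words.} Read the blocks in order, and read each block cyclically from a chosen starting position. Let
\[
s_i(q)=-\log P(q_i\mid\text{the entries of its block read before }i),\qquad h_i=\E_P\,s_i.
\]
These numbers are nonnegative and bounded by a constant. If the starting positions are independent and uniform, then each $h_i$ has mean $h_P$, by cyclic invariance and the chain rule. By Lemma \ref{lem:tools}a we may fix starting positions with $\sum_ih_ix_ix_i^\top\succeq(h_P-\eta)I$. Define
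\[
G=\Big\{q:\ \sum_is_i(q)x_ix_i^\top\succeq(h_P-2\eta)I,\quad\|q\|_0\le(p_P+\eta)n\Big\}.
\]

\emph{Step 2: degenerate pairs are negligible.} For two words $q,v$, let
\[
A(q,v)=\sum_i(q_i-v_i)^2x_ix_i^\top.
\]
Let $t_1,\dots,t_m$ be its eigenvalues, and let $J(q,v)$ be the number of them below $\tau$. Put
\[
g(q,v)=\prod_j(\lambda+t_j)^{-1/2},\qquad b(q,v)=\prod_j(\lambda+\max\{t_j,\tau\})^{-1/2}.
\]
Since $\lambda+\tau\le1$ for small $\mu$, we have $b\le g\le\lambda^{-J/2}b$. We claim that, uniformly in $v$,
\begin{equation}\label{eq:key}
\sum_{q\in G:\ J(q,v)\ge1}P(q)g(q,v)\le o(1)\sum_{q\in G}P(q)g(q,v).
\end{equation}

Fix $v$, and consider the probability measure $\nu(q)=P(q)b(q,v)/Z_v$, where $Z_v$ is the normalizing constant. Changing one block of $q$ changes $A(q,v)$ by at most $k\Delta_+^2\mu$ in trace norm. By Lidskii's inequality \cite[Chapter III]{Bh}, the ordered eigenvalues change by at most the same amount in $\ell_1$. So $\log b$ changes by at most $\zeta:=k\Delta_+^2\mu/(2\tau)=o(1)$.

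Given the earlier blocks, the $\nu$-probability that the next block equals $a$ is proportional to $P(a)\,\E_P[b\mid\text{earlier blocks},a]$. It therefore lies between $e^{-\zeta}P(a)$ and $e^\zeta P(a)$. This has two consequences. First, given the earlier blocks, $s_i$ has $\nu$-mean $h_i+O(\zeta)$, and the number of nonzeros in a block has $\nu$-mean $kp_P+O(\zeta)$. Lemma \ref{lem:tools}a and the scalar Azuma inequality give
\begin{equation}\label{eq:typical}
\nu(G)=1-o(1).
\end{equation}
Second, $\nu(q_i\mid\text{all entries read before }i)\le e^{2\zeta}e^{-s_i(q)}$. Put
\[
\xi_i=s_i(q)-\theta\,\mathbf 1\{q_i\ne v_i\}-\eta .
\]
There are at most $|\A|$ possible values of $q_i$, and at most one equals $v_i$. Summing over them,
\[
\E_\nu[e^{\xi_i}\mid\text{past}]\le e^{2\zeta-\eta}(1+|\A|e^{-\theta})\le e^{2\zeta-\eta/2}\le1 .
\]
Thus Lemma \ref{lem:det} applies under $\nu$, with the indices taken in reading order.

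Let $\Xi=\sum_i\xi_ix_ix_i^\top$. For $q\in G$,
\[
\Xi\succeq(h_P-3\eta)I-\theta\Delta_-^{-2}A(q,v),
\]
so $\Xi$ has at least $J(q,v)$ eigenvalues that are at least $h_P-4\eta$. Take $z=e^{-\eta/\mu}$, so that $ze^{(h_P-4\eta)/\mu}=\lambda^{-1/2}$. Then for every $q$,
\[
\det(I+ze^{\Xi/\mu})-1\ge\lambda^{-J(q,v)/2}\,\mathbf 1\{q\in G,\ J(q,v)\ge1\}.
\]
By Lemma \ref{lem:det}, the left side of \eqref{eq:key} is at most $Z_v((1+z)^m-1)$. This is $o(Z_v)$, because $mz\le ne^{-\eta/\mu}=o(1)$. The sum on the right of \eqref{eq:key} is at least $Z_v\nu(G)$. Together with \eqref{eq:typical}, this proves the claim.

\emph{Step 3: near invariance under translation.} Let $d\sim\mathcal N(0,I_n)$, and define
\[
F_d(y)=\sum_{q\in G}P(q)\varphi_{\lambda/2}(y-c_q).
\]
The difference $c_q-c_v$ has law $\mathcal N(0,A(q,v))$. Hence, for an independent $u\sim\gamma_s$ with $s\ge0$,
\[
\Psi(s):=\E\int F_d(y)F_d(y+u)\,dy=(2\pi)^{-m/2}\sum_{q,v\in G}\frac{P(q)P(v)}{\sqrt{\det((\lambda+s)I+A(q,v))}}.
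\]
Take $s=n^{-2}$. A term with $J(q,v)=0$ is at least $(1+s/\tau)^{-m/2}=1-o(1)$ times its value at $s=0$. By \eqref{eq:key}, such terms make up a fraction $1-o(1)$ of $\Psi(0)$. Therefore
\begin{equation}\label{eq:invariant}
\E\int\big(F_d(y)-F_d(y+u)\big)^2dy=2\big(\Psi(0)-\Psi(n^{-2})\big)=o(\Psi(0)).
\end{equation}

\emph{Step 4: choosing the scales and the center.} Draw $(d,y_0)$ with density $F_d(y_0)^2/\Psi(0)$ relative to the product of the standard Gaussian measure and Lebesgue measure. Put $F_*=(\pi\lambda)^{-m/2}e^{-n^2}$. Note that $F_d\le F_*$ at every point farther than $n\sqrt\lambda$ from all $c_q$ with $q\in G$. Each of the following events has probability $1-o(1)$.
\begin{enumerate}[(i)]
\item $\E_u(1-F_d(y_0+u)/F_d(y_0))^2\le2^{-14}$. This follows from \eqref{eq:invariant} and Markov's inequality.
\item $\|d\|\le n$. The marginal law of $d$ is a mixture of densities proportional to $\exp(-\|d\|^2/2-\|c_q-c_v\|^2/2\lambda)$. Each is a centered Gaussian with covariance at most $I$, so $\E\|d\|^2\le n$.
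\item $F_d(y_0)>2F_*$. Since $\int F_d\le1$, this fails with probability at most $2F_*/\Psi(0)$. A single term with $q=v\in G$ shows that $\Psi(0)\ge(2\pi\lambda)^{-m/2}e^{-O(n)}$. So the failure probability is at most $e^{-n^2+O(n)}$.
\end{enumerate}
Fix $(d,y_0)$ satisfying all three. If $u\in U$, then $F_d(y_0+u)\le F_*<F_d(y_0)/2$. So (i) gives $\gamma_{n^{-2}}(U)\le2^{-12}$. By (iii), $y_0$ is within $n\sqrt\lambda$ of some $c_q$. Since $\|c_q\|=O(\|d\|)$, we get $\|y_0\|\le n^2$.
\end{proof}

Next we fill the holes using $O(\log n)$ further binary choices. Shrinking an uncovered set by repeated random translation is a device from the theory of lattice coverings \cite{Ro}. There is no invariant probability measure on $\R^m$, and we use hypercontractivity in its place.

\begin{lemma}\label{lem:holes}
In the setting of Lemma \ref{lem:local}, put $R=\lceil10\log n\rceil$. There are vectors $y_*,z_1,\dots,z_R$ with $\|y_*\|\le2n^2$ and $\|z_l\|\le2$ such that every $y$ with $\|y\|\le n^{-5}$ is within $2n\sqrt\lambda$ of a point
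\[
c_q+y_*+\sum_{l=1}^R\omega_lz_l,\qquad q\in G,\quad\omega\in\{0,1\}^R.
\]
\end{lemma}

\begin{proof}
Let $U_0=U$ and $t_l=n^{-2}2^{-l}$. Suppose that $U_{l-1}$ has been defined and that $\beta:=\gamma_{t_{l-1}}(U_{l-1})\le2^{-12}$. Draw $z_l^0,z_l^1$ independently from $\gamma_{t_l}$, and let
\[
U_l=\{y:y+z_l^0\in U_{l-1}\text{ and }y+z_l^1\in U_{l-1}\}.
\]
By Lemma \ref{lem:tools}c, $\E\gamma_{t_l}(U_l)\le\beta^{4/3}$. With probability at least $1/2$, both vectors have norm at most one. So we may fix two such vectors with $\gamma_{t_l}(U_l)\le2\beta^{4/3}\le\beta^{5/4}$. Write $t=t_R$, and note that $t\ge n^{-10}$. Since $(5/4)^R\ge n^2$, we have $\gamma_t(U_R)\le e^{-n^2}$.

Let $\|y\|\le n^{-5}$. The cube of side $\sqrt{\lambda t/m}$ centered at $y$ lies within distance $2\sqrt t$ of the origin. Its $\gamma_t$-measure is therefore at least $e^{-2}(\lambda/2\pi m)^{m/2}$. This is $e^{-O(n)}$, because $m\log(1/\lambda)=O(m/\mu)=O(n)$ and $m\log m\le\mu n\log n$. So the cube contains a point $y'\notin U_R$, and $\|y-y'\|\le\sqrt\lambda$.

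By the definition of $U_R$, there is $\omega$ with $y'+\sum_lz_l^{\omega_l}\notin U$. Thus $y'$ is within $n\sqrt\lambda$ of $c_q-y_0-\sum_lz_l^{\omega_l}$ for some $q\in G$. Take $y_*=-y_0-\sum_lz_l^0$ and $z_l=z_l^0-z_l^1$.
\end{proof}

It remains to produce the vectors $y_*$ and $z_l$ within the format. A group of channels whose patterns switch together can realize any prescribed vector. Such a group carries only one bit, but we need only $O(\log n)$ groups.

\begin{proof}[Proof of Lemma \ref{lem:stage}]
Take a law attaining $h$ and average it over cyclic shifts, which does not decrease its entropy. If $p<1$, mix in a small mass at the zero pattern. This gives a shift-invariant law $P$ with $h_P\ge h-\eps/2$ and with $p_P<p$ unless $p=1$. Choose $\eta\in(0,\frac14)$ so small that $(1-2\eta)(h_P-5\eta)>h-\eps$ and, if $p<1$, also $p_P+3\eta\le p$.

Reserve each block independently with probability $\eta$, and mark one uniformly random index in each reserved block. By Lemma \ref{lem:tools}a and Chebyshev's inequality, we may fix an outcome in which at most $2\eta n$ indices lie in reserved blocks and
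\[
S:=\sum_{i\text{ unreserved}}x_ix_i^\top\succeq(1-2\eta)I,\qquad\sum_{i\text{ marked}}x_ix_i^\top\succeq\frac\eta{2k}I.
\]

The unreserved vectors $S^{-1/2}x_i$ form a $\mu/(1-2\eta)$-frame. Apply Lemmas \ref{lem:local} and \ref{lem:holes} to them, and multiply by $S^{1/2}$. We obtain scales $d_i$ on the unreserved indices, a set $G$, and vectors $y_*,z_1,\dots,z_R$ with $R=O(\log n)$, $\|y_*\|\le2n^2$ and $\|z_l\|\le2$. Every $y$ with $\|y\|\le n^{-5}/2$ is within $2ne^{-(1-2\eta)(h_P-5\eta)/\mu}$ of a point
\begin{equation}\label{eq:points}
\sum_{i\text{ unreserved}}d_iq_ix_i+y_*+\sum_l\omega_lz_l,\qquad q\in G,\quad\omega\in\{0,1\}^R.
\end{equation}

After normalization the marked vectors form a $(2k\mu/\eta)$-frame. Since $R\mu=o(1)$, Lemma \ref{lem:tools}e gives disjoint sets $M_0,\dots,M_R$ of marked indices with
\[
\sum_{i\in M_l}x_ix_i^\top\succeq\frac{\eta}{8k(R+1)}I\succeq\frac1nI.
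\]
So any vector $z$ is a combination of the $x_i$, $i\in M_l$, with a coefficient vector of norm at most $\sqrt n\|z\|$. Give scale zero to all reserved indices outside these sets.

For $l\ge1$ and $i\in M_l$, choose two patterns for the block of $i$ whose entries $a_i^0,a_i^1$ at $i$ differ. They exist because $|\A|\ge2$ and $\A$ is closed under shifts. Choose the scales on $M_l$ so that
\[
\sum_{i\in M_l}d_i(a_i^1-a_i^0)x_i=z_l.
\]
All blocks meeting $M_l$ will use the pattern indexed by $\omega_l$. For $i\in M_0$, fix a pattern that is nonzero at $i$. Choose the scales on $M_0$ so that the reserved blocks contribute exactly $y_*$ when $\omega=0$.

Every point \eqref{eq:points} now has the form $\sum_id_iq_ix_i$ with $q\in\A^{n/k}$ and $\|q\|_0\le(p_P+3\eta)n$. Such a $q$ belongs to $\F_n$. The scales satisfy $\|d\|=O(n^{5/2})$. Finally multiply $d$ by $2n^5$. Then $\|d\|\le n^8$, and the unit ball is covered to within
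\[
4n^6e^{-(1-2\eta)(h_P-5\eta)/\mu}\le e^{-(h-\eps)/\mu},
\]
since $\log n=o(1/\mu)$.
\end{proof}

The last two lemmas verify the hypotheses on the data. The first is a bounded version of the rescaling of Barthe \cite{Ba} and Forster \cite{Fo}.

\begin{lemma}\label{lem:spread}
Let $V\in\R^{N\times j}$ have orthonormal columns whose span has no $(\eps,\alpha)$-gaps. Then $V$ is $(\mu,\alpha+1)$-spread with $\mu=j/((1-\eps)N)$.
\end{lemma}

\begin{proof}
Let $v_i^\top$ be the rows of $V$, and put $B(t)=\sum_ie^{t_i}v_iv_i^\top$. Let $t$ maximize $\mu\sum_it_i-\log\det B(t)$ over the box $[-(2\alpha+1)\log N,0]^N$. The $i$-th partial derivative is $\mu-\tau_i$, where $\tau_i=e^{t_i}v_i^\top B(t)^{-1}v_i$. These are the leverage scores of $EV$ for $E_{ii}=e^{t_i/2}$.

If $t_i<0$, then $\tau_i\ge\mu$ by optimality. Since $\sum_i\tau_i=j$, at least $\eps N$ indices have $t_i=0$. The hypothesis then gives $B(t)\succeq N^{-2\alpha}I$. If $t_i$ is at the lower end of its range, it follows that $\tau_i\le1/N\le\mu$. Otherwise $\tau_i\le\mu$ by optimality.
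\end{proof}

\begin{lemma}\label{lem:smooth}
Fix $\eps\in(0,1)$ and $\beta\ge0$. Let $Y=Y_0+N^{-\beta}Z\in\R^{J\times N}$, where $\|Y_0\|\le1$, $Z$ is standard Gaussian and $J\le\eps N/(2\beta+6)$. For large $N$, with probability at least $1-2e^{-N}$, all $J$ singular values of $Y$ lie in $[N^{-\beta-2},N]$ and its row space has no $(\eps,\beta+3)$-gaps.
\end{lemma}

\begin{proof}
We have $\|Y\|\le N$ except with probability $e^{-N}$. Let $Y_I$ be the submatrix formed by a set $I$ of at least $\eps N$ columns. For a fixed unit vector $u$, the entries of $Y_I^\top u$ are independent Gaussians with standard deviation $N^{-\beta}$. So $\P(\|Y_I^\top u\|\le N^{-\beta-1})\le N^{-\eps N}$.

Take a union bound over all $I$ and over an $(N^{-\beta-2}/2)$-net of the sphere. For large $N$ the total probability is at most $2^N(6N^{\beta+2})^JN^{-\eps N}\le e^{-N}$. Outside these events, every $I$ and every unit vector $u$ satisfy
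\[
\|Y_I^\top u\|\ge N^{-\beta-1}/2\ge N^{-\beta-2}\ge N^{-\beta-3}\|Y^\top u\|.\qedhere
\]
\end{proof}

\section{One-bit Quantization}\label{onebit}

\subsection{Choice of format}
Take $k=1$, $\A=\{-1,1\}$ and $p=1$, so that $h=\log2$. Unequal scales are essential for exponential accuracy. If $X$ is a single row of ones and $D$ is a multiple of the identity, then $XDq$ takes at most $N+1$ values. As $Xw$ fills $[-N,N]$, the error is at least $N/(N+1)$.

\subsection{Error analysis}

\begin{proposition}\label{prop:onebit}
For every $\eps\in(0,1)$ there is $C$ such that the following holds. Let $\mu$ be the largest leverage score of $X^\top$. There is a diagonal matrix $D$ such that, for every $W\in\R^{N\times N_1}$ with entries bounded by $K$, some $Q\in\{-1,1\}^{N\times N_1}$ satisfies
\[
\max_{i,j}\big|\rho(XW)_{ij}-\rho(KXDQ)_{ij}\big|\le KN^C\|X\|\,2^{-(1-\eps)/\mu}.
\]
If $X$ has orthonormal rows and columns of equal norm, then $\mu=m/N$ and $\Err(X)\ge2^{-1/\mu}$.
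\end{proposition}

\begin{proof}
The leverage scores of each $V_j$ are at most $\mu$. Apply Theorem \ref{thm:main} to the columns of $W/K$, with $\mu_j=\mu$ for $j\ge1$ and $\delta=\|X\|2^{-(1-\eps)/\mu}$. The last assertion is the lower bound of Theorem \ref{thm:law}.
\end{proof}

For comparison, suppose that the entries of $X$ are of order one, $K\asymp N^{-1/2}$, and the leverage scores are $(1+o(1))m/N$. The bound of \cite{ZhS}, which uses a single scale and a fast algorithm, is $\sqrt{m/N}$ up to logarithms. Proposition \ref{prop:onebit} gives $2^{-(1-o(1))N/m}$ whenever $m\log N=o(N)$.

Recent discrepancy algorithms give a constant fraction of the optimal rate efficiently. We count real arithmetic operations and take a singular value decomposition of $X$ as given.

\begin{proposition}\label{prop:fast}
There are absolute constants $c_0,C>0$ with the following property. Let $\mu_j$ be the largest leverage score of $V_j$, and suppose that the integral in \eqref{eq:rate} is at most $c_0$. In expected polynomial time one can compute $D$, and then, for any $w$ with $\|w\|\le\sqrt N$, a vector $q\in\{-1,1\}^N$ with $\|Xw-XDq\|\le N^C\delta$.
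\end{proposition}

\begin{proof}
The proof of Theorem \ref{thm:main} is efficient apart from Lemma \ref{lem:stage}, and it needs only the accuracy in that lemma rather than an exact minimizer. So it suffices to give an efficient version of the lemma with some absolute constant in place of $h$.

We use the algorithmic Koml\'os theorem \cite{GFL} together with the digit-by-digit rounding of \cite{LSV}. They give an absolute constant $C_2$ with the following property. If the columns of a matrix $A$ have norm at most one and $\|t\|_\infty\le1$, then signs $q$ with $\|A(t-q)\|_\infty\le C_2$ can be found in polynomial time.

Let $c=\min\{10^{-4},1/(8C_2^2)\}$, and let $M$ be a power of two with $c/2<M\mu\le c$. Split the frame as in Lemma \ref{lem:tools}e, applying the algorithm of \cite{EJ} to sufficiently accurate rational approximations. Let $Y_l$ have the vectors of the $l$-th part as columns, and put $S_l=Y_lY_l^\top$. Give this part the scale $d_l=2^{1-l}\sqrt{2M}$.

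For $\|y\|\le1$, the vector $t_1=Y_1^\top S_1^{-1}y$ satisfies $Y_1t_1=y$ and $\|t_1\|_\infty\le d_1$. Suppose that $\|t_l\|_\infty\le d_l$ and $l<M$. The columns of $A_l=Y_{l+1}^\top S_{l+1}^{-1}Y_l$ have squared norms $x_i^\top S_{l+1}^{-1}x_i\le2M\mu$. So we can find signs $q_l$ for which $t_{l+1}=A_l(t_l-d_lq_l)$ satisfies
\[
\|t_{l+1}\|_\infty\le C_2\sqrt{2c}\,d_l\le d_{l+1},\qquad Y_{l+1}t_{l+1}=Y_lt_l-d_lY_lq_l.
\]
Choose $q_M$ arbitrarily. Then $\|y-\sum_ld_lY_lq_l\|\le2\sqrt n\,d_M=O(n2^{-M})$. This is at most $e^{-c/(4\mu)}$ when $\mu\log n$ is small.
\end{proof}

\begin{remark}
The bounds pass to whole networks, in any format. Consider $L$ layers of width at most $N$, with weights bounded by $K$. Suppose that the original activations entering layer $i$ satisfy the hypotheses of Theorem \ref{thm:main} with $\delta=\delta_i$. Compress each layer against these activations. The compressed weight matrix has norm at most $KN^{C+1/2}$, and it introduces a Frobenius error of at most $KN^{C+1/2}\delta_i$. By induction, the output error on the calibration data is at most $\sum_{i=1}^L(KN^{C+1/2})^{L-i+1}\delta_i$.
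\end{remark}

\section{Pruning}\label{sparse}

\subsection{Choice of format}
To isolate the value of a pruning mask, take $k=1$, $\A=\{0,1\}$ and $p\le1/2$. Each neuron keeps at most $pN$ weights. A weight kept in channel $i$ takes the shared value $D_{ii}$, so a neuron stores nothing except its mask. The entropy is $H(p)=-p\log p-(1-p)\log(1-p)$.

\subsection{Error analysis}

\begin{proposition}
Fix $p\le1/2$ and $\eps\in(0,H(p))$. If the leverage scores of $X^\top$ are at most $\mu$, then $\Err(X)\le N^C\|X\|e^{-(H(p)-\eps)/\mu}$, where $C$ depends only on $p$ and $\eps$. For data as in Theorem \ref{thm:law}b, with probability tending to one,
\[
\Err(X)=\binom N{\lfloor pN\rfloor}^{-(1+o(1))/m}.
\]
\end{proposition}

\begin{proof}
For the first claim, apply Theorem \ref{thm:main} with $\mu_j=\mu$ for $j\ge1$. The second follows from Theorem \ref{thm:law}b and $\log\binom N{\lfloor pN\rfloor}=(H(p)+o(1))N$.
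\end{proof}

On the exponential scale, the masks therefore cover the possible outputs as well as any set of $\binom N{\lfloor pN\rfloor}$ points in $\R^m$ could. The sparsity constraint holds for every neuron.

\section{Quantization with pruning}\label{quant_prune}

\subsection{Choice of format}
Let $\mathcal B$ be any set of $L$ nonzero values. In the \emph{unstructured} format, $k=1$, $\A=\mathcal B\cup\{0\}$ and $p\le L/(L+1)$. In the \emph{$s{:}k$} format, with $1\le s<k$, the patterns have $s$ entries in $\mathcal B$ and $k-s$ zeros, and there is no further constraint.

\subsection{Error analysis}

\begin{proposition}
For data as in Theorem \ref{thm:law}b, with probability tending to one, $\Err(X)=\exp(-(h+o(1))N/m)$, where
\[
h=H(p)+p\log L\quad\text{(unstructured)},\qquad h=\frac1k\log\binom ks+\frac sk\log L\quad(s{:}k).
\]
If instead all neurons keep the same $pN$ channels, with values in $\mathcal B$, then the error is at least $\exp(-(p\log L+o(1))N/m)$.
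\end{proposition}

\begin{proof}
In the unstructured format, a law with nonzero mass $p'$ has entropy at most $H(p')+p'\log L$, with equality when the nonzero values are equally likely. This expression increases for $p'\le L/(L+1)$. In the $s{:}k$ format the uniform law is optimal. Now apply Theorem \ref{thm:law}b. For the last claim, use the volume bound with $L^{pN}$ codewords.
\end{proof}

The following table lists the optimal exponent $b=h/\log2$ in $\Err(X)=2^{-(b+o(1))N/m}$ for some common formats.

\begin{center}
\begin{tabular}{lc}
\hline
Format & $b$\\
\hline
Dense, values $\pm1$ & $1$\\
Values $\pm1$, with $22.7\%$ of the weights kept & $1.000$ (rounded)\\
1:4 sparse, four nonzero values & $1$\\
2:4 sparse, values $\pm1$ & $\frac14\log_224\approx1.146$\\
Values $\pm1$, with half of the weights kept & $1.5$\\
Unconstrained ternary & $\log_23\approx1.585$\\
\hline
\end{tabular}
\end{center}

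\begin{remark}
One might hope to do better by adding output scales and letting all scales depend on $W$. For an alphabet of size $L$ and data of rank $m$, the lower bound of \cite[Theorem 5.3]{SZZ} for this larger class has the factor $L^{-NN_1/(mN_1-N-N_1+1)}$. For $N_1\asymp N$ and $m\to\infty$, this is $L^{-(1+o(1))N/m}$. Theorem \ref{thm:law}b attains this exponent with input scales chosen in advance. So for rank-one multiplicative scaling in this regime, the exponent in \cite{SZZ} is sharp. We do not know whether it can be attained in polynomial time when the rank grows.
\end{remark}

\end{document}
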